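# Optimal Model Probabilities for Multi-Task Regression with Many Tasks and Unknown Task Covariance

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Fiducial and Bayesian methods for multi-task regression report uncertainty through a probability distribution on models. This article asks how much probability such a distribution can give to the true model when the noise covariance is unknown and the number of tasks $m$ may be comparable to the sample size $n$. For sparse models with independent Gaussian predictors, the answer is determined with exact constants, for any $m$ such that $n-m\to\infty$. The resulting bound holds for all methods. It is attained by a modification of the GMTask distribution of Wei and Lee that keeps its exponent $n-m$ and lets the penalty depend on sample canonical correlations. Penalties that depend only on model size, including those of AIC, BIC and GMTask, do not attain it in general.

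**KEYWORDS:** Canonical correlation; GMTask; Hunt–Stein argument; Large $p$ small $n$; Sharp threshold; Uncertainty quantification

## 1. Introduction

In multi-task learning, several responses are analyzed together so that each can help to identify the predictors they share. A standard formulation is the multivariate regression

$$Y_{n\times m}=X_{n\times p}B_{p\times m}+E_{n\times m},\tag{1}$$

where the rows of $E$ are iid $N_m(0,\Sigma)$ and $\Sigma$ is an unknown positive definite matrix. The nonzero rows of $B$ form the true model $M_0$, of size $k$. Each new task brings signal, but it also adds a row and a column to $\Sigma$.

Sharp limits for recovering $M_0$ are known when the second effect is absent. Jin and Rao (2013) found the threshold for fixed $m$ and $k$ under white noise of known variance. Scarlett and Cevher (2017) treated a single response with growing sparsity, and Obozinski, Wainwright, and Jordan (2011) obtained thresholds for the group Lasso under white noise.

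For unknown $\Sigma$, the available results concern particular procedures. Yanagihara, Wakaki, and Fujikoshi (2015) and Bai et al. (2023) let $m$ be proportional to $n$ but require $m+p<n$. Bai et al. allow fixed designs and non-Gaussian errors, and their consistency result needs signal-to-noise ratios bounded away from zero. Koner and Williams (2023) give sufficient conditions for a fiducial method to be consistent when $p\gg n$.

The starting point here is the GMTask distribution of Wei and Lee (2022). It raises the residual determinant to a power of about $-(n-m)/2$, whereas the likelihood has $-n/2$. In effect, it charges one observation for each task. Their theory assumes $k+m=o(\log n)$, so this charge plays no role there. Is the charge unavoidable, and what is the largest probability that any method can then give to $M_0$?

This article answers both questions. The charge is real, and it comes with a second cost that depends on the signal. Together they give an exact threshold for concentration on $M_0$, and the best possible exponent of the probability of $M_0$ below that threshold. When $m/n$ tends to a limit in $(0,1)$ and $\log p=o(n)$, the critical signal-to-noise ratio for a fixed number of predictors is of order $\sqrt{(\log p)/n}$. We are not aware of an earlier sharp threshold over all methods for unknown $\Sigma$ and growing $m$.

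Section 2 recalls GMTask, and Section 3 introduces the modified distribution. Section 4 states the theorems, and Section 5 works out their consequences in two settings. Section 6 concludes, and the appendices contain the proofs.

## 2. Background of GMTask

Generalized fiducial inference obtains a distribution on parameters by inverting a data generating equation (Hannig et al. 2016). Write $P_Z$ for the projection onto the column space of a matrix $Z$, and let $S_M=Y^\top(I-P_{X_M})Y$. Using a minimum description length (MDL) penalty, Wei and Lee (2022) arrive at

$$r(M)\propto\Gamma_m\Big(\frac{n-|M|-m}{2}\Big)\det(\pi S_M)^{-\frac{n-|M|-m}{2}}\{(n-|M|)m\}^{\frac12}\,(n^{m/2}p)^{-|M|}.\tag{2}$$

GMTask draws $M$ from (2), and then draws $\Sigma$ and $B$ given $M$.

We call any data-dependent probability distribution $\tilde r$ on subsets of $\{1,\dots,p\}$ a *model distribution*. Examples are (2), Bayesian posteriors, and the point mass at a selected model. A model distribution is *size-penalized* if

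$$\tilde r(M)\propto a_{|M|}(\det S_M)^{-b_{|M|}}$$

over all models up to a given size, for positive constants $a_i,b_i$. Formula (2) and the AIC and BIC weights are of this type.

## 3. A Model Distribution for Many Tasks

### 3.1. Derivation of $r^*(M)$

Put $\nu=n-m$. Let $\bar k$ be an upper bound on model size, and let $\mathcal M=\{M:|M|\le\bar k\}$. For $M\in\mathcal M$, let $\rho_1^2,\dots,\rho_{|M|}^2$ be the eigenvalues of $(X_M^\top X_M)^{-1}X_M^\top P_YX_M$. These are the squared sample canonical correlations, and

$$\det S_M=\det(Y^\top Y)\prod_i(1-\rho_i^2).$$

The responses split $\mathbb R^n$ into their column space, of dimension $m$, and its complement, of dimension $\nu$. Inactive predictors have the same covariance on both parts. Active predictors are inflated on the first part and deflated on the second. This suggests the score

$$\ell(M)=-\frac\nu2\sum_{i=1}^{|M|}\log\frac{n(1-\rho_i^2)}{\nu}-\frac m2\sum_{i=1}^{|M|}\log\frac{n\rho_i^2+\bar k}{m},\tag{3}$$

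and the model distribution

$$r^*(M)\propto W(M)=e^{\ell(M)}p^{-(1+3\delta)|M|},\qquad M\in\mathcal M,\qquad\delta=\frac{\bar k}{\sqrt{\min(\nu,\log p)}}.\tag{4}$$

The first sum in (3) reproduces the factor $(\det S_M)^{-(n-m)/2}$ of (2). The second replaces the MDL charge of $(m/2)\log n$ per predictor. We do not claim that (4) arises from a data generating equation.

The ingredients have precedents. Without the term $\bar k$, (3) is the classical log likelihood ratio for equality of two covariance matrices (Anderson 2003, chap. 10). For one response, penalties that depend on the fitted signal were used by Rissanen (2000) and Hansen and Yu (2001). Ranking candidates by an empirical information is the idea behind universal decoding (Csiszár and Körner 2011).

### 3.2. Practical Use

The distribution $r^*$ can replace (2) in the first step of the GMTask sampler. It needs no knowledge of $B$, $\Sigma$ or $k$ beyond the bound $\bar k$. Restricting it to a screened subclass of $\mathcal M$ that contains $M_0$ can only increase $r^*(M_0)$. The results below use all of $\mathcal M$.

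## 4. Theoretical Properties

Limits are taken as $n\to\infty$, and all other quantities may depend on $n$.

### 4.1. Preliminaries and Notations

Let $X_0$ and $B_0$ consist of the active columns of $X$ and the active rows of $B$. The $k\times k$ signal-to-noise matrix is

$$L=B_0\Sigma^{-1}B_0^\top .$$

Let $\mathcal P(L)$ be the set of all $(M_0,B_0,\Sigma)$ that give this matrix for some ordering of $M_0$. For a matrix $N$, write $N_T$ for the principal submatrix indexed by $T$, and $\|N\|$ for the spectral norm. Define

$$K=(I+L)^{-1},\qquad\Lambda=I-K,\qquad H=K+\frac nm\Lambda .$$

These matrices commute, and $K\preceq I\preceq H\preceq(n/m)I$. For $T\subseteq M_0$, set

$$\Delta(T)=\frac{n-m}{2}\log\det(I+L_T)+\frac m2\log\det\big((H^{-1})_T\big),\qquad\Delta(\emptyset)=0.\tag{5}$$

This measures the information about the predictors in $T$ when the other active predictors are known. The first term is the expression of Jin and Rao (2013) with $n$ replaced by $n-m$. The second term lies between $-\frac12m|T|\log(n/m)$ and $0$. Finally, let

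$$\mathcal E(c)=\max_{T\subseteq M_0}\{c|T|\log p-\Delta(T)\}\ge0,\qquad\mathcal I=\min_{\emptyset\ne T\subseteq M_0}\frac{\Delta(T)}{|T|}.$$

When $k=1$ and $L=s$, the quantity $\mathcal I$ equals

$$\phi(s)=\frac n2\log(1+s)-\frac m2\log\Big(1+\frac{ns}m\Big).\tag{6}$$

### 4.2. Assumptions

(A1) The entries of $X$ are iid $N(0,1)$ and independent of $E$.

(A2) $1\le m<n$, $1\le k\le\bar k$, and $\bar k^2=o\{\min(n-m,\log p)\}$. In particular, $\delta\to0$.

(A3) $k^2\gamma=o(\log p)$, where $\gamma=\log\{(1+\|L\|)\log p\}$.

Thus $m$ may be fixed, or $m/n$ may tend to any limit in $[0,1]$. There is no upper bound on $p$ and no condition on the eigenvalues of $\Sigma$. Assumption A3 is needed only for the bound over all methods. For fixed $k$, it says that $1+\|L\|=p^{o(1)}$.

### 4.3. Main Results

Fix any $\epsilon\in(0,1)$.

**Theorem 1.** *Under A1–A2, $\sum_{M\not\subseteq M_0}r^*(M)\xrightarrow{P}0$, and*

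$$r^*(M_0)\ge\{1-o_p(1)\}\,e^{-\mathcal E(1+\epsilon)}.$$

**Theorem 2.** *Under A1–A3, let $\tilde r$ be any model distribution, possibly depending on $k$ and $L$. There is a sequence of parameters in $\mathcal P(L)$ along which*

$$P\big\{\tilde r(M_0)\le e^{-\mathcal E(1-\epsilon)}\big\}\to1.$$

*This holds along every sequence in $\mathcal P(L)$ if $\tilde r$ treats the predictors symmetrically and is unchanged by $Y\mapsto Y\Omega$ for all nonsingular $\Omega$.*

The two bounds match, and they give a sharp threshold.

**Corollary 1.** *Assume A1–A2. If $\liminf\mathcal I/\log p>1$, then $r^*(M_0)\xrightarrow{P}1$. If $\limsup\mathcal I/\log p<1$ and A3 holds, then every model distribution has $\tilde r(M_0)\xrightarrow{P}0$ along some sequence in $\mathcal P(L)$.*

Indeed, for small $\epsilon$, eventually $\mathcal E(1+\epsilon)=0$ in the first case, and $\mathcal E(1-\epsilon)\to\infty$ in the second.

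Above the threshold, the classical Hotelling ellipsoids built on the most probable model agree with the oracle ellipsoids with probability tending to one. They therefore have asymptotically exact coverage. Below the threshold, a confidence set with fewer than $e^{\mathcal E(1-\epsilon)}$ models has worst-case coverage tending to zero. This follows by applying Theorem 2 to the uniform distribution on the set.

The last theorem limits what a penalty on model size can achieve.

**Theorem 3.** *Assume A1–A2 and $\min_j\phi(L_{jj})\le(1-\epsilon)\log p$. Then $\tilde r(M_0)\xrightarrow{P}0$ for every size-penalized distribution on $\mathcal M$. Also, with probability tending to one, $M_0$ does not minimize $\det S_M$ among models of size $k$.*

The main difficulty lies in Theorem 2. The group of nonsingular $m\times m$ matrices is not amenable for $m\ge2$, so one cannot restrict attention to invariant methods. Following Giri, Kiefer, and Stein (1963) and Giri and Kiefer (1964), we use the triangular subgroup instead. This leaves the whole Gram–Schmidt frame of $Y$ visible to the statistician. Lemma 4 constructs a prior under which the signal is isotropic in that frame. The counting step that follows is the information-spectrum argument of Verdú and Han (1994), in the form used by Scarlett and Cevher (2017).

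## 5. Illustrations

Suppose that $k$ is fixed and $\log p=o\{\min(m,n-m)\}$. Put

$$s_*=2\sqrt{\frac{m\log p}{n(n-m)}}.$$

Then $ns_*/m\to0$. Since

$$\phi'(s)=\frac{n\nu s}{2m(1+s)(1+ns/m)},$$

we have $\phi(cs_*)\sim c^2\log p$ for each fixed $c>0$.

### 5.1. One Active Predictor

For $k=1$, the critical signal-to-noise ratio is $s_*$. If $\Sigma$ were known, one could maximize $\|\Sigma^{-1/2}Y^\top X_j\|^2/\|X_j\|^2$ over $j$. This statistic is $\chi^2_{m-1}+(1+s)\chi^2_1$ for inactive $j$. For the active $j$, it is $\chi^2_m$ with noncentrality $s\|X_j\|^2$. Hence $s\ge(2+\epsilon)\sqrt{m\log p}/n$ would suffice, and not knowing $\Sigma$ costs a factor of at least $(1-m/n)^{-1/2}$.

Formula (6) also gives a best number of tasks. If each task contributes $b^2$ to $s$, then

$$\mathcal I=\frac n2\log(1+mb^2)-\frac m2\log(1+nb^2).$$

This is concave in $m$ and vanishes at $m=0$ and $m=n$. Its maximum is at

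$$m=\frac{n}{\log(1+nb^2)}-\frac1{b^2}<\frac n2 .$$

Beyond this point, further equally informative tasks reduce the information available to a method that must work throughout $\mathcal P(L)$.

### 5.2. Identical Coefficient Rows

The simulations of Wei and Lee (2022) use identical active rows, so $L=s\mathbf 1\mathbf 1^\top$. For $|T|=t$ and $s=cs_*$, (5) gives

$$\Delta(T)=\phi(ks)-\phi\Big(\frac{(k-t)s}{1+ts}\Big)\sim c^2t(2k-t)\log p .$$

Thus $\mathcal I\sim c^2k\log p$, and the threshold is $s_*/\sqrt k$. For $k^{-1/2}<c<1$, Corollary 1 gives $r^*(M_0)\xrightarrow{P}1$. In the same range, Theorem 3 gives $\tilde r(M_0)\xrightarrow{P}0$ for every size-penalized distribution, however it is tuned.

For orthogonal rows, $L=sI$, the threshold is $s_*$. Identical rows are therefore easier to find than orthogonal ones. This reverses the ordering that holds for a fixed number of tasks (Jin and Rao 2013).

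## 6. Conclusion

This article determined, on the logarithmic scale, the largest probability that can be given to the true model in multi-task regression with unknown task covariance. The factor $n-m$ in the GMTask exponent appears in the answer, but attaining the answer requires more than a penalty on model size.

The results have three limitations. They require independent Gaussian predictors and the sparsity in A2–A3. Computing (4) exactly involves all models of size at most $\bar k$, and $\delta$ was chosen for the asymptotics rather than for small samples. Finally, the least favorable covariance matrices in Theorem 2 may be badly conditioned, so the threshold under a known bound on the condition number is left open.

## Appendix A. Preliminary Lemmas

The letter $C$ denotes an absolute constant that may change from line to line. A *standard* matrix has iid $N(0,1)$ entries.

Under A1, the laws of $(X_0,Y)$ with parameter in $\mathcal P(L)$ are exactly those of

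$$X_0=Z\Theta+Z'K^{1/2},\qquad Y=Z\Omega,\qquad\Theta^\top\Theta=\Lambda,\tag{7}$$

where $Z_{n\times m}$ and $Z'_{n\times k}$ are independent and standard, and $\Omega$ is nonsingular. In one direction, take $\Omega=(\Sigma+B_0^\top B_0)^{1/2}$ and $\Theta=\Omega^{-1}B_0^\top$. In the other, $B_0=\Theta^\top\Omega$ and $\Sigma=\Omega^\top(I-\Theta\Theta^\top)\Omega$, which gives $B_0\Sigma^{-1}B_0^\top=\Lambda(I-\Lambda)^{-1}=L$.

Partition the indices of a positive definite matrix $N$ into $A$ and $T$, with $t=|T|\ge1$. Let $N_{T|A}=\{(N^{-1})_T\}^{-1}$ be the Schur complement, and put

$$\Phi_N=N^{-1}-(N_A^{-1}\oplus0),\qquad D_N=\Phi_I-\Phi_N,\qquad d(N)=\tfrac12\{\operatorname{tr}N_T-t-\log\det N_{T|A}\}.$$

Let $g(x)=x-1-\log x$. We write $\operatorname{tr}(N)^2$ for the trace of the square.

**Lemma 1.** *For positive definite $N$ and $N'$:*

*(a) $2d(N)\ge\operatorname{tr}[g(N)]_T\ge0$ and $\operatorname{tr}N_T\le4d(N)+2t$;*

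*(b) $\operatorname{tr}(D_NN)^2\le16d(N)+32d(N)^2$;*

*(c) $\log\det N'_{T|A}\le\log\det N_{T|A}+\operatorname{tr}(\Phi_NN')-t$.*

*Proof.* For a unit vector $e$, Jensen's inequality gives $\log(e^\top N^{-1}e)\ge-e^\top(\log N)e$. Summing over an eigenbasis of $(N^{-1})_T$ proves the first claim of (a). The second follows from $g(x)\ge x/2-1$.

Let $F$ be the matrix with row blocks $-N_A^{-1}N_{AT}$ and $I_t$. Then $\Phi_N=FN_{T|A}^{-1}F^\top$ and $N'_{T|A}\preceq F^\top N'F$. Applying $\log x\le x-1$ to the eigenvalues of $N_{T|A}^{-1}F^\top N'F$ proves (c).

The same formula shows that $\Phi_NN$ is idempotent of rank $t$, and that $N\Phi_NN=0\oplus N_{T|A}$. Put $u=\operatorname{tr}(N_T-N_{T|A})\ge0$ and $w=\operatorname{tr}g(N_{T|A})$, so that $u+w=2d(N)$. Then

$$\operatorname{tr}(D_NN)^2=\|N_T-I\|_F^2+2u\le2u^2+2\|N_{T|A}-I\|_F^2+2u .$$

From $g(x)\ge(x-1)^2/\{2\max(1,x)\}$ we get $(x-1)^2\le4g(x)+4g(x)^2$. Hence $\|N_{T|A}-I\|_F^2\le4w+4w^2$, and (b) follows. □

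The next lemma is applied both to (7) and to an enlarged version of it, so its symbols are generic.

**Lemma 2.** *Let $U=Z\Theta+Z'K^{1/2}$, where $Z_{n\times m}$ and $Z'$ are independent and standard, $0\le m<n$, and $K$ is positive definite. Put $\Lambda=\Theta^\top\Theta$ and $H=K+(n/m)\Lambda$, with $H=K$ if $m=0$. Assume $(K+\Lambda)_T=I$. Define $G_1=U^\top P_ZU$, $G_2=U^\top(I-P_Z)U$, and*

$$\Delta=-\frac m2\log\det H_{T|A}-\frac\nu2\log\det K_{T|A},\qquad\xi=\tfrac12\operatorname{tr}(D_HG_1+D_KG_2).$$

*Then $\Delta=m\,d(H)+\nu\,d(K)$, $\mathbb E\xi=0$, and $\operatorname{var}\xi\le C(t\Delta+\Delta^2/\nu)$.*

*Proof.* We have $\mathbb EG_1=mH$, $\mathbb EG_2=\nu K$ and $(mH+\nu K)_T=nI$. These give the first two claims.

The matrix $G_2$ is Wishart with $\nu$ degrees of freedom and scale $K$, and it is independent of $G_1$. By Lemma 1(b),

$$\operatorname{var}\operatorname{tr}(D_KG_2)=2\nu\operatorname{tr}(D_KK)^2\le C(\Delta+\Delta^2/\nu).$$

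Write $D=D_H$. The parts of $\operatorname{tr}(DG_1)$ of degrees $0$, $1$ and $2$ in $Z'$ are uncorrelated. Using $\Lambda\preceq(m/n)H$, we obtain

$$\begin{aligned}\operatorname{var}\operatorname{tr}(DG_1)&=2n\operatorname{tr}(D\Lambda)^2+4n\operatorname{tr}(D\Lambda DK)+2m\operatorname{tr}(DK)^2\\&\le\frac{2m^2}n\operatorname{tr}(DH)^2+4m\operatorname{tr}(DHDK).\end{aligned}$$

The first term in the last line is at most $C(\Delta+\Delta^2/n)$, by Lemma 1(b). For the second, if $d(H)\le1$, then $K\preceq H$ gives $\operatorname{tr}(DHDK)\le\operatorname{tr}(DH)^2\le48d(H)$. If $d(H)>1$, then $K_T\preceq I$ and Lemma 1(a) give

$$\operatorname{tr}(DHDK)\le2\|K^{1/2}\Phi_IH^{1/2}\|_F^2+2\|K^{1/2}\Phi_HH^{1/2}\|_F^2\le2\operatorname{tr}H_T+2t\le14t\,d(H).$$

In both cases, the second term is at most $Ct\Delta$. □

For a model $M$, define

$$\hat G=\frac{X_M^\top X_M}n,\qquad\hat H=\frac{X_M^\top P_YX_M+\bar k\hat G}m,\qquad\hat K=\frac{X_M^\top(I-P_Y)X_M}\nu .$$

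Then (3) becomes

$$\ell(M)=\frac n2\log\det\hat G-\frac m2\log\det\hat H-\frac\nu2\log\det\hat K.\tag{8}$$

**Lemma 3.** *Assume A1 and $\delta\le1/3$, and put $\tau=1-\delta$. If $|M|<\bar k$ and $j\notin M\cup M_0$, then*

$$\mathbb E\big[e^{\tau\{\ell(M\cup\{j\})-\ell(M)\}}\mid X_M,Y\big]\le C\delta^{-\bar k}.$$

*Proof.* Let $i=|M|$, $m'=(m-i)_+$ and $z=(I-P_{X_M})X_j$. Inside $\operatorname{col}(X_M)^\perp$, choose an $m'$-dimensional subspace of $\operatorname{col}(Y)$ and a $(\nu-i)$-dimensional subspace of $\operatorname{col}(Y)^\perp$. Let $u$ and $v$ be the fractions of $\|z\|^2$ lying in these subspaces. Given $(X_M,Y)$, the vector $(u,v,1-u-v)$ is Dirichlet with parameters $(m',\nu-i,m-m')/2$.

For every vector $\beta$,

$$\|P_Y(X_j-X_M\beta)\|^2\ge u\|z\|^2,\qquad\|(I-P_Y)(X_j-X_M\beta)\|^2\ge v\|z\|^2 .$$

Adding $j$ multiplies each determinant in (8) by a Schur complement, which is a minimum over $\beta$. Therefore

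$$e^{\ell(M\cup\{j\})-\ell(M)}\le\Big(\frac{nu+\bar k}m\Big)^{-m/2}\Big(\frac{nv}\nu\Big)^{-\nu/2}\le\Big(\frac{nu}{m'}\Big)^{-m'/2}\Big(\frac{nv}\nu\Big)^{-\nu/2}.$$

The last step uses $\bar k\ge m-m'$ and the weighted AM–GM inequality. The factor involving $m'$ is read as $1$ when $m'=0$.

Put $n'=m'+\nu\le n$ and $i'=(i-m)_+$, and define

$$\psi(x,b)=x^{\tau x/2}\,\frac{\Gamma\{(\delta x-b)/2\}}{\Gamma\{(x-b)/2\}},\qquad\psi(0,0)=1 .$$

By the Dirichlet moment formula, the expectation in the lemma is at most

$$(n'/n)^{\tau n'/2}\,\frac{\psi(m',0)\,\psi(\nu,i)}{\psi(n',i')}.$$

For $x\ge\nu$ and $0\le b\le\bar k$, we have $\delta x\ge\bar k^2/\delta\ge3\bar k^2$. Stirling's formula then shows that $\psi(x,b)$ is within absolute constant factors of

$$(2e)^{\tau x/2}\,\delta^{(\delta x-b-1)/2}.$$

The bound $\Gamma(y)\le Cy^{y-1/2}e^{-y}(1+1/y)^{1/2}$, valid for all $y>0$, gives

$$\psi(m',0)\le C(2e)^{\tau m'/2}\,\delta^{\delta m'/2-1}.$$

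The expectation is therefore at most $C\delta^{-1-i/2}\le C\delta^{-\bar k}$. □

Recall Bartlett's decomposition (Anderson 2003, chap. 7). A standard $n\times m$ matrix factors as $QR$, where $Q$ has orthonormal columns and is independent of the upper triangular matrix $R$. The entries of $R$ are independent, with $R_{ii}\sim\chi_{n-i+1}$ and $R_{ij}\sim N(0,1)$ for $j>i$.

**Lemma 4.** *If $k\le\min(m,n-m)$, there is a random $m\times k$ matrix $V$, independent of $R$, such that $RV$ is standard. It has rank $k$ almost surely, and*

$$\mathbb E\Big\|\frac nmV^\top V-I\Big\|_F^2\le\frac{k(k+1)}m .$$

*Proof.* Let $u_1,\dots,u_m$ be independent, with $u_i$ consisting of the first $k$ coordinates of a uniform unit vector in $\mathbb R^{n-i+1}$. Define the rows $v_i^\top$ of $V$ in the order $i=m,\dots,1$ by

$$N_i=I-\sum_{j>i}v_jv_j^\top,\qquad v_i=N_i^{1/2}u_i .$$

Each $N_i$ is positive semidefinite, because $N_{i-1}=N_i^{1/2}(I-u_iu_i^\top)N_i^{1/2}$.

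Condition on $u_j$ and on row $j$ of $R$ for all $j>i$. This fixes the later rows of $RV$. Row $i$ of $RV$ is the transpose of

$$N_i^{1/2}R_{ii}u_i+\sum_{j>i}R_{ij}v_j .$$

Since $R_{ii}u_i\sim N(0,I)$, the two terms are independent with laws $N(0,N_i)$ and $N(0,I-N_i)$. Their sum is $N(0,I)$ whatever the conditioning values. Hence $\Xi=RV$ is standard, and $V$ has rank $k$.

Finally, $\mathbb E(\Xi^\top\Xi\mid V)=nV^\top V$ and $\mathbb E\|\Xi^\top\Xi-mI\|_F^2=mk(k+1)$. Jensen's inequality gives the moment bound. □

## Appendix B. Proof of Theorem 1

**Case 1:** $M\not\subseteq M_0$.

Let $\eta$ be the sum of $W(M)/W(M\cap M_0)$ over all such $M\in\mathcal M$. We have $(\sum x_i)^\tau\le\sum x_i^\tau$ for $x_i\ge0$, and $\tau(1+3\delta)\ge1+\delta$ for $\delta\le1/3$. Adding the inactive predictors one at a time and applying Lemma 3 gives

$$\mathbb E\eta^\tau\le2^k\sum_{i\ge1}\big(C\delta^{-\bar k}p^{-\delta}\big)^i .$$

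This tends to zero, because $\delta\log p\ge\bar k^2/\delta$ and $\delta\to0$. Consequently,

$$\sum_{M\not\subseteq M_0}W(M)\le\eta\sum_{A\subseteq M_0}W(A),\qquad\eta=o_p(1).\tag{9}$$

This proves the first claim.

**Case 2:** $M=A=M_0\setminus T$, with $t=|T|\ge1$.

Apply Lemma 2 to $U=X_0$ in (7), noting that $P_Z=P_Y$. The resulting $\Delta$ is $\Delta(T)$, and we write $\xi_T$ for $\xi$. Use (8), and apply Lemma 1(c) to the pairs $(H,\hat H)$ and $(K,\hat K)$, with the hatted matrices computed at $M_0$. This gives

$$\ell(M_0)-\ell(A)\ge\Delta(T)+\xi_T-n\,d(\hat G)-\frac{\bar k}2\operatorname{tr}(\Phi_H\hat G).\tag{10}$$

Since $\mathbb E\|\hat G-I\|_F^2=k(k+1)/n\to0$,

$$2d(\hat G)=\operatorname{tr}g(\hat G)-\operatorname{tr}g(\hat G_A)\le\operatorname{tr}g(\hat G)=O_p(k^2/n).$$

Also $\Phi_H\preceq H^{-1}\preceq I$. The last two terms of (10) are therefore $O_p(\bar k^2)=o_p(\log p)$, uniformly in $T$.

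All the $\xi_T$ lie in the linear span of the centered entries of $G_1$ and $G_2$, which has dimension at most $k(k+1)$. Let $(e_i)$ be an orthonormal basis of this span in $L^2$. By Cauchy–Schwarz, $\xi_T^2\le\operatorname{var}(\xi_T)\sum_ie_i^2$ for all $T$ at once, and $\sum_ie_i^2=O_p(k^2)$. Lemma 2 now gives, uniformly in $T$,

$$|\xi_T|\le O_p(k)\Big\{\sqrt{t\Delta(T)}+\frac{\Delta(T)}{\sqrt\nu}\Big\}\le O_p(\delta)\{t\log p+\Delta(T)\}.$$

With probability tending to one, it follows that for every nonempty $T$,

$$\log\frac{W(A)}{W(M_0)}\le\Big(1+\frac\epsilon6\Big)t\log p-\Big(1-\frac\epsilon6\Big)\Delta(T)\le\mathcal E(1+\epsilon)-\frac\epsilon2t\log p .$$

The second step uses $-\Delta(T)\le\mathcal E(1+\epsilon)-(1+\epsilon)t\log p$. Summing over $T$, including $T=\emptyset$, gives

$$\sum_{A\subseteq M_0}\frac{W(A)}{W(M_0)}\le e^{\mathcal E(1+\epsilon)}(1+p^{-\epsilon/2})^k=\{1+o(1)\}\,e^{\mathcal E(1+\epsilon)}.$$

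Together with (9), this proves Theorem 1. □

## Appendix C. Proof of Theorem 2

There is nothing to prove when $\mathcal E(1-\epsilon)=0$. Otherwise, let $T\subseteq\{1,\dots,k\}$ attain the maximum, and let $A$ be its complement. Put $t=|T|\ge1$, $\Delta=\Delta(T)\le t\log p$, and

$$\alpha=e^{-\mathcal E(1-\epsilon)}=e^\Delta p^{-(1-\epsilon)t}.$$

We construct a prior on $\mathcal P(L)$ under which $P\{\tilde r(M_0)>\alpha\}\to0$.

**Step 1: Separating the strong directions.**

By A3, we can choose $m_0$ with $k^2=o(m_0)$ and $m_0\gamma=o(\log p)$. Let $\omega=(\log p)^2$.

- If $m\le m_0$, put $m_1=0$ and $\Pi=I$.
- If $m>m_0$, put $m_1=m-k$, and let $\Pi$ be the spectral projection of $HK$ for the eigenvalues above $\omega$.

Set $m_2=m-m_1$, $\Lambda_1=\Lambda(I-\Pi)$ and $\Lambda_2=\Lambda\Pi$. In both cases, $\operatorname{rank}\Lambda_2\le m_2\le m_0$ for large $n$. Let $H'=K+(n/m_1)\Lambda_1$, with $H'=K$ if $m_1=0$, and define

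$$\Delta'=-\frac{m_1}2\log\det H'_{T|A}-\frac{n-m_1}2\log\det K_{T|A}.$$

We claim that

$$\Delta'-\Delta=\frac{m_1}2\log\frac{\det H_{T|A}}{\det H'_{T|A}}+\frac{m_2}2\log\frac{\det H_{T|A}}{\det K_{T|A}}\le o(t\log p).\tag{11}$$

Lemmas 1(a) and 2 give $d(H)\le\Delta/m$ and $\operatorname{tr}H_T\le6t\log p$. The second term in (11) is therefore at most

$$\frac{m_0t}2\log\{6t(1+\|L\|)\log p\}=O(m_0t\gamma)=o(t\log p).$$

The first term vanishes unless $m>m_0$. In that case, on the range of $\Pi$ we have $(H')^{-1}=K^{-1}\preceq H/\omega$ and $H\succeq\omega I$. On its complement we have $H'\succeq H$. Since $g(x)\ge x/2$ for $x\ge6$, it follows that

$$(H')^{-1}\preceq H^{-1}+H\Pi/\omega,\qquad\operatorname{tr}(H\Pi)_T\le2\operatorname{tr}[g(H)]_T\le4\Delta/m .$$

By concavity of $\log\det$, the first term in (11) is at most

$$\frac m{2\omega}\operatorname{tr}\{H_{T|A}(H\Pi)_T\}\le\frac{2\Delta\operatorname{tr}H_T}\omega\le12t^2=o(t\log p).$$

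This proves (11).

**Step 2: The prior.**

Let the active positions $J=(J_1,\dots,J_k)$ be uniform among ordered tuples of distinct indices. Fix an $m_2\times k$ matrix $\Theta_2$ with $\Theta_2^\top\Theta_2=\Lambda_2$. Take $V$ from Lemma 4 with $m_1$ rows, and put

$$\Theta_1=V(V^\top V)^{-1/2}\Lambda_1^{1/2}.$$

Let $\Omega_1$ be a random $m_1\times m_1$ upper triangular matrix with positive diagonal, whose law is chosen below. Take $J$, $V$ and $\Omega_1$ independent. With independent standard matrices $Z_1,Z_2,Z'$, generate

$$X_0=Z_1\Theta_1+Z_2\Theta_2+Z'K^{1/2},\qquad Y=(Z_1\Omega_1,\;Z_2).$$

The other columns of $X$ are independent and standard. If $m_1=0$, the terms involving $Z_1$ are absent. Since $\Theta_1^\top\Theta_1+\Theta_2^\top\Theta_2=\Lambda$, (7) shows that this defines a prior on $\mathcal P(L)$.

Write $Z_1=QR$, so that $Z_1\Omega_1=Q(R\Omega_1)$. The triangular group is solvable, hence amenable, so it satisfies Reiter's condition (Greenleaf 1969). This condition states that, for every compact subset and every $\varepsilon>0$, some probability measure on the group is within total variation $\varepsilon$ of all its left translates by that subset.

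Choose a compact set that contains $R$ with probability at least $1-1/n$. Give $\Omega_1$ the corresponding law with $\varepsilon=1/n$. Because $\Omega_1$ is independent of $(J,X,Q,R,Z_2)$, replacing $Y$ by $(Q\Omega_1,Z_2)$ changes the law of $(J,X,Y)$ by at most $2/n$ in total variation. We make this replacement and denote the resulting law by $P$. Now $\tilde r$ is a function of $(X,Q,Z_2,\Omega_1)$.

By Lemma 4, $\Xi=RV$ is standard and independent of $Q$, and

$$Z_1\Theta_1=\sqrt{n/m_1}\;Q\,\Xi\,N\Lambda_1^{1/2},\qquad N=\Big(\frac n{m_1}V^\top V\Big)^{-1/2}.\tag{12}$$

For a fixed matrix $N_0$, let $P_{N_0}$ be the law obtained on replacing $N$ by $N_0$ in (12).

**Step 3: The bound under $P_I$.**

Let $U=(Z_2,X_0)$. Let $\tilde K$ be the covariance matrix of a row of $(Z_2,\,Z_2\Theta_2+Z'K^{1/2})$, and put $\tilde H=\tilde K+\{0\oplus(H'-K)\}$. The Schur complements of $\tilde K$ and $\tilde H$ for the columns $T$, given all other columns of $U$, are $K_{T|A}$ and $H'_{T|A}$.

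Under $P$, apply Lemma 2 to $U$ with $Z=Z_1$, conditionally on $V$. Its constant is $\Delta'$, and its variable $\xi$ is a function of $(Q,U)$ alone. By (11) and Chebyshev's inequality,

$$\Delta'+\xi\le\Delta+o_p(t\log p).$$

It therefore suffices to show that $P(\mathcal G)\to0$, where

$$\mathcal G=\Big\{\tilde r(M_0)>\alpha,\ \ \Delta'+\xi\le\Delta+\frac\epsilon2t\log p\Big\}.$$

Complete $Q$ to an orthonormal basis of $\mathbb R^n$. Under $P_I$ and given $Q$, the rows of $U$ in this basis are independent. The first $m_1$ are $N(0,\tilde H)$, and the others are $N(0,\tilde K)$.

Let $P_\circ$ be obtained from $P_I$ by replacing the columns $T$ of $X_0$ with independent standard columns. The Gaussian conditional densities give

$$\frac{dP_I}{dP_\circ}=e^{\Delta'+\xi}$$

for the laws of $(J,X,Q,Z_2,\Omega_1)$. Under $P_\circ$, the data are independent of $J_T$ given $J_A$. Hence $\mathbb E_\circ\tilde r(M_0)\le1/\binom{p-k+t}t$. Markov's inequality and $\binom{p-k+t}t\ge(p/2k)^t$ give, for large $n$,

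$$P_I(\mathcal G)\le\frac{e^\Delta p^{\epsilon t/2}}{\alpha\binom{p-k+t}t}\le\big(2k\,p^{-\epsilon/2}\big)^t\le p^{-\epsilon/4}.\tag{13}$$

**Step 4: From $P_I$ to $P$.**

If $m_1=0$, then $P=P_I$ and we are done. Otherwise $m_1\ge m/2$ and $k^2/m_1\to0$, so Lemma 4 gives $\|N-I\|_F=O_p(k/\sqrt{m_1})$.

Fix $c\ge1$. Let $\mathcal B$ be the Frobenius ball of symmetric matrices with center $I$ and radius $ck/\sqrt{m_1}$. Put $\zeta=1/\{\omega(1+\|L\|)\}$. By A3, $\mathcal B$ has a net of mesh $\zeta/\sqrt{m_1}$ whose size is at most

$$(3ck/\zeta)^{k^2}=e^{O(k^2\gamma)}=p^{o(1)}.$$

On the event $N\in\mathcal B$, replace $N$ in (12) by its nearest net point $\hat N$. Given everything except $Z'$, this shifts the mean of the Gaussian matrix $X_0$. The Kullback–Leibler divergence of the shift is

$$\frac n{2m_1}\big\|\Xi(N-\hat N)\Lambda_1^{1/2}K^{-1/2}\big\|_F^2\le\frac nm\|L(I-\Pi)\|\,\frac{\zeta^2\|\Xi\|_F^2}{m_1}.$$

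An eigenvalue $s$ of $L$ on the range of $I-\Pi$ satisfies $(1+ns/m)/(1+s)^2\le\omega$. The expectation of the right side is thus at most $k/\omega\to0$. By Pinsker's inequality, the replacement changes the probability of $\mathcal G$ by $o(1)$.

For a fixed net point $N_0$, the likelihood ratio of $\Xi N_0$ with respect to $\Xi$ has second moment

$$\det\{I-(N_0^2-I)^2\}^{-m_1/2}=e^{O(c^2k^2)}=p^{o(1)}.$$

By Cauchy–Schwarz and (13), $P_{N_0}(\mathcal G)\le p^{o(1)-\epsilon/8}$, uniformly over the net. A union bound over the values of $\hat N$ gives

$$P(\mathcal G)\le P(N\notin\mathcal B)+o(1)+p^{o(1)-\epsilon/8}.$$

Letting $n\to\infty$ and then $c\to\infty$ shows that $P(\mathcal G)\to0$. For each $n$, some parameter gives $\{\tilde r(M_0)>\alpha\}$ a probability no larger than its prior average. This proves the first claim.

Relabelings of the predictors and the maps $Y\mapsto Y\Omega$ together act transitively on $\mathcal P(L)$. Indeed, one can reduce to $\Sigma=I$, and then $B_0B_0^\top=L$ determines $B_0$ up to an orthogonal transformation. For an invariant $\tilde r$, the law of $\tilde r(M_0)$ is therefore constant on $\mathcal P(L)$. This proves the second claim. □

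## Appendix D. Proof of Theorem 3

Choose an active $j$ such that $s=L_{jj}$ satisfies $\phi(s)\le(1-\epsilon)\log p$, and let $A=M_0\setminus\{j\}$. Condition on $X_A$, and project $Y$ and the other predictors onto $\operatorname{col}(X_A)^\perp$. The result is an instance of (1) and A1 with $n-k+1$ observations, $p-k+1$ predictors, and one active predictor of signal-to-noise ratio $s$. In this reduced problem, the residual matrix of the model $\{l\}$ is $S_{A\cup\{l\}}$.

For a size-penalized $\tilde r$, we have $\tilde r(M_0)\le r'(\{j\})$, where

$$r'(\{l\})\propto(\det S_{A\cup\{l\}})^{-b_k},\qquad l\notin A .$$

The distribution $r'$ has the invariance required in Theorem 2.

Lemma 2 gives $\phi(s)\ge\frac\nu2\{\log(1+s)-1\}$, so $\log(1+s)=o(\log p)$. Hence the reduced problem satisfies A2 and A3 with size bound $1$. The function (6) is nondecreasing in $n$ for $n\ge m$, since its derivative in $n$ is

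$$\frac12\Big\{\log(1+s)-\frac{s}{1+ns/m}\Big\}\ge0 .$$

Theorem 2, applied with $\epsilon/2$, now shows that with probability tending to one,

$$r'(\{j\})\le\exp\{(1-\epsilon)\log p-(1-\epsilon/2)\log(p-k+1)\}\to0 .$$

The second claim follows by applying the same argument to the point mass at the $l$ that minimizes $\det S_{A\cup\{l\}}$. □
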